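# How Many Variables Does a Smooth Concave-Convex Procedure (CCCP) Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Several classical optimization algorithms become instances of the Concave-Convex procedure (CCCP) when they are written in new variables. We determine, to leading order, how many variables this can take. We require the map to the new variables to be a smooth embedding, and the convex and concave parts to be smooth, the first with positive definite Hessian.

Consider analytic variational bounding algorithms in $n$ variables with nondegenerate minimization steps, smoothly invertible updates and isolated fixed points. We construct EM algorithms of this kind which need at least $(n^2+n-2)/4$ variables near their minimum, whichever energy CCCP is allowed to minimize. Conversely, every algorithm of this kind is CCCP in $n^2/4+O(n)$ variables, with its original energy, on any compact set where the update and its inverse are defined. We also give an example in the plane, with one singular point, for which no finite number of variables suffices.

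## 1 Introduction

This paper studies how far CCCP can go as a description of other algorithms. Yuille and Rangarajan (2003) showed that Generalized Iterative Scaling and Sinkhorn's algorithm are CCCP in suitable variables. They also showed that an EM algorithm with $K$ hidden states is CCCP in the $K-1$ free posterior probabilities. They regarded variational bounding, or majorization (Lange, Hunter and Yang 2000), as the more general technique. We ask whether it is still more general when new variables are allowed, and how many are needed.

We first give two examples. One algorithm cannot be embedded in a smooth CCCP of any dimension. The other needs quadratically many variables near a nondegenerate saddle point.

Next we prove the main result. It concerns *regular* bounding algorithms, which are analytic and have nondegenerate minimization steps, smoothly invertible updates and isolated fixed points. Let $N(n)$ be the worst case number of variables needed to embed such an algorithm in a smooth CCCP, on a compact set where the update and its inverse are defined. Then, for $n\ge2$,

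$$\frac{n^2+n-2}{4}\ \le\ N(n)\ \le\ \Big\lfloor \frac{(n+1)^2}{4}\Big\rfloor+8n-2. \tag{1}$$

The lower bound allows CCCP to use any energy, while the upper bound keeps the original one. The lower bound comes from EM algorithms for which Yuille and Rangarajan use $n(n+3)/2$ variables. On these examples their count can therefore be improved by a factor of two, asymptotically, and by no more.

CCCP is the differentiable case of the DC algorithm (Pham Dinh and Le Thi 1997), and several related reformulations are known. Kunstner, Kumar and Schmidt (2021) express EM for exponential families as mirror descent. Li, Wang, Lee and Arora (2022) use Nash's embedding theorem to express continuous time mirror descent as a gradient flow in more variables. Léger and Aubin-Frankowski (2023) note that Bregman divergences have zero cross-curvature, which is a coordinate invariant. This restricts the *bounds* which CCCP can use in $n$ variables. It does not settle our question, because different bounds can produce the same algorithm.

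The closest mathematical work is in information geometry. Amari and Armstrong (2014), and independently Bryant, proved by counting Taylor coefficients that most metrics in three or more dimensions are not Hessians. Our lower bound uses their counting method, after showing that an update rule can nearly determine a metric. Lê (2005) and Marugame (2021) study embeddings of statistical manifolds into Hessian manifolds. Those embeddings preserve a metric and a connection, whereas we must reproduce a discrete step exactly. We know of no earlier result giving either side of equation (1).

The definitions are in section (2) and the examples in section (3). Section (4) proves the lower bound and section (5) the upper bound.

## 2 CCCP in New Variables

This section defines the algorithms and their re-expressions, and records two properties used in all our lower bounds. Throughout, $n\ge 2$, smooth means $C^\infty$, and $D$ denotes the Jacobian.

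**Definition 1.** *A bounding algorithm consists of open sets $U\subseteq\Omega\subseteq\mathbb R^n$, an analytic energy $E$ on $\Omega$, an analytic bound $Q$ on $\Omega\times\Omega$ with*

$$Q(x,y)\ge E(x)=Q(x,x),$$

*and an analytic update $T:U\to\Omega$. The point $Ty$ is the unique minimizer of $Q(\cdot,y)$, and $\nabla_x^2Q(Ty,y)$ is positive definite. The algorithm is regular if $T$ is injective, $DT$ is everywhere nonsingular, and the fixed points of $T$ are isolated.*

Uniqueness of the minimizer gives $E(Ty)<E(y)$ unless $Ty=y$.

**Definition 2.** *A CCCP lift on $X\subseteq U$ in $N$ variables consists of a smooth embedding $\phi$ of a neighbourhood of $X\cup T(X)$ into $\mathbb R^N$, and smooth convex functions $f,g$ on an open convex set containing its image. We require $\nabla^2f$ to be positive definite and*

$$\nabla f(\phi(Ty))=\nabla g(\phi(y)),\qquad y\in X. \tag{2}$$

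*The lift preserves the energy if $(f-g)\circ\phi=E$ on $X$. A lift at a fixed point is a lift on some neighbourhood of it.*

Equation (2) says that CCCP with $E_{vex}=f$ and $E_{cave}=-g$ sends $\phi(y)$ to $\phi(Ty)$. A change of coordinates is the case $N=n$. In Yuille and Rangarajan's treatment of EM, $\phi(y)$ is the posterior distribution of the hidden states.

Consider a lift at the fixed point $0$, and set $p=\nabla f\circ\phi$. We may assume that $\phi(0)=p(0)=0$, by translating and by subtracting one linear function from both $f$ and $g$. The chain rule gives the following properties. (The pair $(\phi,p)$ is an embedding in the sense of Lauritzen, see Marugame 2021.)

**Property 1.** *$D\phi(y)^Tp(y)=\nabla(f\circ\phi)(y)$ and $D\phi(y)^Tp(Ty)=\nabla(g\circ\phi)(y)$.*

**Property 2.** *The matrix $\tilde G=D\phi^TDp=D\phi^T(\nabla^2f)D\phi$ is symmetric and positive definite.*

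## 3 Examples of Obstructions

This section applies these properties to two algorithms with quadratic bounds. The first shows that the condition on $DT$ cannot be dropped from our upper bound.

**Example 1.** *On $\mathbb R^2$ let*

$$E(x)=\tfrac12|x|^2,\qquad Q(x,y)=E(x)+\tfrac12\{(Ry)\cdot(x-y)\}^2,\qquad R=\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$

*This algorithm has no CCCP lift at $0$, for any $N$ and any energy.*

Discussion. Since $(Ry)\cdot y=|y|^2$ and $|Ry|^2=2|y|^2$, the update is

$$Ty=\frac{|y|^2}{1+2|y|^2}Ry.$$

It is injective. The origin is its only fixed point and the only point where $DT$ is singular.

Suppose that a lift exists. By Property 1, $D\phi(y)^Tp(Ty)$ is a gradient. So is its leading term $|y|^2My$, where $M=\tilde G(0)R$. The curl of this term is

$$(3M_{21}-M_{12})y_1^2+2(M_{22}-M_{11})y_1y_2+(M_{21}-3M_{12})y_2^2.$$

It vanishes only if $M$ is a multiple of the identity. Then $\tilde G(0)$ is a multiple of the non-symmetric matrix $R^{-1}$, which contradicts Property 2. ∎

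The next example is regular, and its energy has a nonsingular Hessian.

**Example 2.** *Let $n=2m$, $y=(x,z)\in\mathbb R^m\times\mathbb R^m$, and*

$$E=\tfrac12(|x|^2-|z|^2),\qquad T(x,z)=(x/2+P(x,z),\,2z),$$

*where $P_a=\sum_{b,c,l}P_{abcl}x_bx_cz_l$ and $P_{abcl}=P_{acbl}$. Near $0$ this is a regular bounding algorithm. For almost every $P$, each CCCP lift at $0$ has $N\ge n(n-2)/36$.*

Discussion. Set $C_{ab}=\sum_{c,l}(P_{abcl}+P_{bacl}-P_{cabl})x_cz_l$. Then $C$ is symmetric and $Cx=P$. (Brooks and Maas (2022) use the same symmetrization.) Let $M(y)$ be block diagonal with blocks $\frac12\mathrm{Id}-C$ and $\mathrm{Id}$. Near $0$, both $M^{-1}$ and $M^{-1}-\nabla^2E$ are positive definite. Hence

$$Q(y',y)=E(y)+\nabla E(y)\cdot(y'-y)+\tfrac12(y'-y)^TM(y)^{-1}(y'-y)$$

is a bound, and its minimizer is $y-M\nabla E=Ty$. The eigenvalues of $DT(0)$ are $1/2$ and $2$, so the algorithm is regular near $0$.

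Given a lift, put $\kappa(y,y')=\phi(y)\cdot p(y')$. By Property 1,

$$(\nabla_x\kappa)(y,Ty)-\tfrac12(\nabla_x\kappa)(y,y) \tag{3}$$

is a gradient in $x$. Here $\nabla_x$ acts on the first argument only.

We collect the terms of equation (3) which are quadratic in $x$ and linear in $z$. The bilinear part of $\kappa$ contributes $G_1P$, where $G_1$ is the positive definite $x$-block of $\tilde G(0)$. The cubic part contributes nothing, because $T$ has no quadratic terms.

A quartic monomial of degree $i$ in $x'$ and $j$ in $z'$ acquires the factor $2^{j-i}-1/2$. There are five relevant types $(i,j)$:

- For $(1,0)$ and $(2,1)$ the factor vanishes.
- The type $(0,1)$ contributes a gradient in $x$.
- The types $(2,0)$ and $(1,1)$ are determined by the coefficients of $x_ax_b$ and $x_az_l$ in $\phi$ and $p$. There are $N(3m^2+m)$ such coefficients.

Thus $P$ is a rational function of these coefficients, of $G_1$, and of one scalar potential which is cubic in $x$ and linear in $z$. The image of a rational map from a space of smaller dimension has measure zero. So, for almost every $P$, a lift requires

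$$N(3m^2+m)+\frac{m(m+1)}2+\frac{m^2(m+1)(m+2)}6\ \ge\ \frac{m^3(m+1)}2.$$

This gives $N\ge(2m^3-5m-3)/(18m+6)$, which is at least $m(m-1)/9$ when $m\ge4$. For $m\le3$ the claim is trivial. ∎

## 4 The Lower Bound for EM Algorithms

This section raises the constant $1/36$ to $1/4$ by using EM near a very flat minimum. The *$k$-jet* of a function means its Taylor polynomial of degree $k$ at $0$.

Let $\nu\ge4$ be even. Let $\pi_V(x)$ be a positive distribution on $K$ hidden states $V$, analytic in $x$ near $0$, with positive definite Fisher information $G(x)$. Consider the model

$$P(x,V)\propto e^{-E(x)}\pi_V(x),\qquad E(x)=\frac1\nu\sum_{i=1}^nx_i^\nu, \tag{4}$$

on the parameter set $\Omega=U=\{E<\epsilon\}$. Up to a term independent of $x$, the M-step minimizes

$$Q(x,y)=E(x)+\sum_V\pi_V(y)\log\frac{\pi_V(y)}{\pi_V(x)}.$$

For small $\epsilon$ this is strongly convex in $x$ on $\overline\Omega$. Its minimizer lies in $\Omega$, because the energy does not increase. The update is analytic, its only fixed point is $0$, and $DT(0)=\mathrm{Id}$. So the algorithm is regular when $\epsilon$ is small enough.

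The point $z=Ty$ satisfies $\nabla E(z)+G(y)(z-y)+O(|z-y|^2)=0$. This gives first $z-y=O(|y|^{\nu-1})$ and then

$$Ty=y-G(y)^{-1}\nabla E(y)+O(|y|^{2\nu-3}). \tag{5}$$

The lower bound rests on two lemmas. The first shows that $G$ can be varied freely, by the perturbation device of Nash (1956). The second shows that a small lift restricts $G$.

**Lemma 1.** *Let $K=(n+1)(n+2)/2$. For each $k$, the $k$-jets of the Fisher informations of such families $\pi$ include a nonempty open set of $k$-jets of symmetric matrices.*

Proof. Let $r(x)\in\mathbb R^K$ have components $1$ and $1+x^\alpha$, for $1\le|\alpha|\le2$. Set $\rho=r/|r|$. The vectors $r,\partial_ir,\partial_i\partial_jr$, with $i\le j$, form a basis near $0$. By the product rule the same is true for $\rho$. The family $\pi_V=\rho_V^2$ has Fisher information $4D\rho^TD\rho$.

Let $M(x)$ be a symmetric matrix of polynomials of degree at most $k$. There is a unique analytic vector $\delta(x)$, linear in $M$, such that

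$$\delta\cdot\rho=0,\qquad\delta\cdot\partial_i\rho=0,\qquad\delta\cdot\partial_i\partial_j\rho=M_{ij}.$$

Differentiating the second equation gives $\partial_j\delta\cdot\partial_i\rho=-M_{ij}$.

For small $M$, replace $\rho$ by $(\rho+\delta)/|\rho+\delta|$. The resulting map from $M$ to the $k$-jet of the Fisher information has derivative $M\mapsto-8M$ at zero. The inverse function theorem completes the proof. ∎

**Lemma 2.** *Fix $n,k,N$ and an even $\nu\ge k+3$. There are finitely many rational maps, each with at most $(2N+1)\binom{n+k+2}{n}$ arguments, with the following property. If the update (5) has a lift at $0$ in $N$ variables, then the $k$-jet of $G$ lies in one of their images. For lifts which preserve the energy, $2N+1$ can be replaced by $2N-n+1$.*

Proof. Set $\tilde E=(f-g)\circ\phi$ and $B=\tilde GG^{-1}$. Property 1 and equation (5) give

$$\partial_i\tilde E=\big[D\phi^T(p-p\circ T)\big]_i=\sum_jB_{ij}(y)\,y_j^{\nu-1}+O(|y|^{2\nu-3}). \tag{6}$$

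The remainder does not affect terms of degree at most $\nu+k-1$.

We first describe $B$. Let $y^\alpha$ be a nonconstant monomial which occurs in the $(\nu+k)$-jet of $\tilde E$. Differentiate it in any variable which it contains. Equation (6) shows that $\alpha_j\ge\nu-1$ for some $j$. The other exponents are then at most $k+1<\nu-1$. Differentiating in $y_j$ and using equation (6) again shows that $\alpha_j\ge\nu$.

The $(\nu+k)$-jet of $\tilde E$ therefore has the form $\tilde E(0)+\sum_jy_j^\nu h_j(y)$, with $\deg h_j\le k$. No monomial of degree at most $\nu+k-1$ is divisible by two different $y_j^{\nu-1}$. We can thus compare their coefficients in equation (6), which gives

$$B_{ij}=\nu\delta_{ij}h_j+y_j\partial_ih_j+O(|y|^{k+1}). \tag{7}$$

We next describe $\tilde G$. Some $n$ components of $\phi$ have a nonsingular Jacobian at $0$, and there are finitely many ways to choose them. The equation $D\phi^Tp=\nabla(f\circ\phi)$ can be solved for the corresponding $n$ components of $p$. Hence the $k$-jet of $\tilde G=D\phi^TDp$ is a rational function of the $(k+2)$-jets of $f\circ\phi$, of $\phi$, and of the other $N-n$ components of $p$. These are $2N-n+1$ functions.

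Finally, $B(0)$ is invertible by Property 2, and $G=B^{-1}\tilde G$. Including $h_1,\dots,h_n$ gives $2N+1$ functions. If the energy is preserved then $h_j=1/\nu$, and they need not be included. ∎

**Theorem 1.** *For each $n\ge2$ there is a regular EM algorithm with $n$ parameters, $(n+1)(n+2)/2$ hidden states and a strictly convex polynomial energy, such that every CCCP lift at its minimum has*

$$N\ge\frac{n^2+n-2}{4}.$$

*Every such lift which preserves the energy has $N\ge(n^2+3n-2)/4$.*

Proof. Put $s=n(n+1)/2$. Choose $k$ so large that

$$(s-1)\binom{n+k+2}n<s\binom{n+k}n,$$

and choose an even $\nu\ge k+3$. The right hand side is the dimension of the space of $k$-jets of symmetric matrices.

If $2N+1<s$, the jets permitted by Lemma 2 have measure zero. The same holds for energy preserving lifts if $2N-n+1<s$. By Lemma 1 we can choose $\pi$ whose Fisher information avoids all of these finitely many sets. The model (4) then has both properties. ∎

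In particular, for $n\ge4$ no smooth change of coordinates turns this algorithm into a CCCP of the kind in Definition 2.

## 5 Variational Bounding as CCCP

This section proves that the constant $1/4$ cannot be increased for regular algorithms. We replace $Q$ by another bound with the same minimizers. For each $y$, the new bound differs from $E$ by an affine combination of $n^2/4+O(n)$ fixed functions of $x$. These functions become the new variables.

We first solve this problem in formal power series at a fixed point. We then use $O(n)$ more variables to make the solution exact.

### 5.1 Power Series at a Fixed Point

Let $0$ be a fixed point of a regular algorithm. Write $\Delta=Q-E$, $S=T^{-1}$ and $v(x)=Sx-x$. Since $\Delta(\cdot,y)$ is minimized at $y$, we have $\nabla_x\Delta(y,y)=0$. The equation $\nabla_xQ(x,Sx)=0$ therefore becomes

$$\nabla E(x)=A(x)v(x),\qquad A(x)=\int_0^1(\nabla_x^2\Delta)(x+tv,Sx)\,dt. \tag{8}$$

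The matrix $A_0=A(0)$ is positive semi-definite. Differentiating equation (8) gives

$$A_0\,DS(0)=\nabla^2E(0)+A_0=\nabla_x^2Q(0,0),$$

which is positive definite. So $A_0$ is positive definite, and $DS(0)$ is diagonalizable with positive eigenvalues. After a linear change of coordinates,

$$v_i(x)=w_ix_i+O(|x|^2),\qquad w_i>-1.$$

For a formal power series $h$, define

$$H[h]=\int_0^1\nabla^2h(x+tv)\,dt,\qquad\text{so that}\quad H[h]\,v=\nabla h(Sx)-\nabla h(x).$$

Let $H_0[h]$ be the same integral with $v$ replaced by its linear part.

The *order* of a series is its lowest degree. Call a symmetric matrix $Z$ of power series *null* if $Zv=0$. Let $\mathcal S_d$ be the space of symmetric matrices which are homogeneous of degree $d$. Let $\mathcal Z_d\subseteq\mathcal S_d$ consist of the degree $d$ parts of null matrices of order at least $d$.

We want to write $A$ as $\sum_ka_kH[\phi_k]$, up to a null matrix. Taking the $\phi_k$ to be all quadratic monomials does this with about $n^2/2$ terms. To halve that number, we let the $a_k$ control half of the entries and the $\phi_k$ control the rest.

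Split the indices into two *sides* $I$ and $J$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. A matrix is *block diagonal* if its $I\times J$ entries vanish.

**Lemma 3.** *For $d\ge2$, the space $\mathcal S_d$ is spanned by $\mathcal Z_d$, its block diagonal elements, and its elements of the forms $H_0[h]$, $x_lH_0[h]$ and $x_ix_jH_0[h]$. Here $h$ is homogeneous, $l$ is arbitrary, $i\in I$ and $j\in J$.*

Proof. Identify a symmetric matrix $M$ with the quadratic form $\theta^TM\theta$. Then $Mv$ is half of its gradient in $\theta$ at $\theta=v$. Let $\lambda$ be a linear functional on $\mathcal S_d$ which vanishes on all the listed matrices. We derive two relations for $\lambda$ and show that they force $\lambda=0$.

Let $h$ be a monomial of degree $d$, let $i\in I$ and $j\in J$, and put $y=Sx$. The matrix

$$M=y_iy_jH[h]-y_iH[x_jh]-y_jH[x_ih]+H[x_ix_jh]$$

has order at least $d$, and $\lambda$ vanishes on its degree $d$ part. The vector $Mv$ is the gradient of $z\mapsto h(z)(z_i-y_i)(z_j-y_j)$ at $z=y$, minus its gradient at $z=x$. Writing $e_i$ for the coordinate vectors, we get

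$$Mv=h\,(v_je_i+v_ie_j)-v_iv_j\nabla h.$$

The matrix $M'$ of the form

$$(2h+v\cdot\nabla h)\theta_i\theta_j-(\theta\cdot\nabla h)(v_i\theta_j+v_j\theta_i) \tag{9}$$

has the same product with $v$. So $M-M'$ is null, and $\lambda$ also vanishes on the degree $d$ part of (9).

Now fix a monomial $\theta_i\theta_jx^\alpha$ with $|\alpha|=d$, where $i,j$ are arbitrary. List its $d+2$ indices with repetition, and call the positions in the list *slots*. A slot $p$ inherits a side, and quantities $x_p,\theta_p,v_p,w_p$, from its index. For distinct slots set

$$\mu_{pq}=\lambda\Big(\theta_p\theta_q\prod_{r\ne p,q}x_r\Big).$$

This vanishes when $p$ and $q$ are on the same side. It suffices to prove that it also vanishes for $p$ on side $I$ and $q$ on side $J$.

Let $R_p$, $C_q$ and $\sigma$ be the row sums, column sums and total sum of this rectangular array. Let $\omega_I$ and $\omega_J$ be the sums of $w_p$ over the slots on each side. Taking $h=\prod_{r\ne p,q}x_r$ in (9) gives the first relation,

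$$(2+\omega_I+\omega_J)\mu_{pq}=w_pC_q+w_qR_p. \tag{10}$$

For any four distinct slots, the form $(v_p\theta_q-v_q\theta_p)(v_r\theta_s-v_s\theta_r)$ is null. Multiplying it by the variables in the remaining slots gives the second relation,

$$w_pw_r\mu_{qs}-w_pw_s\mu_{qr}-w_qw_r\mu_{ps}+w_qw_s\mu_{pr}=0. \tag{11}$$

Summing equation (10) over $p$ gives $(2+\omega_J)C_q=w_q\sigma$. Summing this over $q$ gives $\sigma=0$. Hence all $C_q$ vanish if $\omega_J\ne-2$.

Suppose that $\omega_J=-2$. Since every $w_q>-1$, at least three slots on side $J$ have $w_q\ne0$. Given distinct $q,q'$ on that side, choose a third slot $r$ there with $w_r\ne0$. Equation (11) for $(q,q',r,p)$, with $p$ on side $I$, gives $w_q\mu_{pq'}=w_{q'}\mu_{pq}$. Summing over $q'$ gives

$$w_qR_p=-2\mu_{pq}. \tag{12}$$

Summing over $p$ now gives $-2C_q=w_q\sigma=0$.

So all $C_q$ vanish in either case, and by symmetry so do all $R_p$. If $\omega_J=-2$ then equation (12) gives $\mu=0$. The same holds if $\omega_I=-2$.

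It remains to treat the case where neither equals $-2$. Apply equation (11) to $(p,p',q,q')$, with $p,p'$ on side $I$ and $q,q'$ on side $J$. It holds trivially when $p=p'$ or $q=q'$. Summing over all $p'$ and $q'$ gives $\omega_I\omega_J\mu_{pq}=0$. Equation (10) gives $(2+\omega_I+\omega_J)\mu_{pq}=0$. These two coefficients vanish together only if $\omega_I$ or $\omega_J$ equals $-2$. Hence $\mu=0$. ∎

To use Lemma 3 we need weights $a_k$ whose quadratic parts span the products $x_ix_j$, but whose leading contribution to the sum can be cancelled. Let $\mathcal E$ be the set of unordered pairs of indices from the same side, with repetition allowed. It has $\lfloor(n+1)^2/4\rfloor$ elements. For $e=\{i,j\}\in\mathcal E$, put $q_e=x_ix_j$ if $i\ne j$ and $q_e=x_i^2/2$ otherwise.

**Lemma 4.** *There are quadratic forms $\beta_e$, $e\in\mathcal E$, which span all $x_ix_j$ with $i\in I$ and $j\in J$, and cubic forms $\zeta_1,\dots,\zeta_n$, such that*

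$$\sum_lx_lH_0[\zeta_l]=\sum_e\beta_e\nabla^2q_e.$$

Proof. Let $\zeta_l$ depend only on the variables on the side opposite to $l$. For $i,j,r$ on that side, and a parameter $t>1$, set

$$\partial_i\partial_j\partial_r\zeta_l=t^{(2^i+2^j+2^r+2^l)^2}.$$

Then $\sum_lx_lH_0[\zeta_l]$ is block diagonal. Its entry at $e=\{i,j\}$ is

$$\beta_e=\sum_{r,l}(1+w_r/2)\,t^{(2^i+2^j+2^r+2^l)^2}x_rx_l,$$

where $r$ runs over the side of $e$ and $l$ over the other side.

The matrix of these coefficients has $|\mathcal E|$ rows and $|I||J|\le|\mathcal E|$ columns. Each entry is a positive constant times $t^{(b+b')^2}$. The numbers $b=2^i+2^j$ are distinct across rows, and the numbers $b'=2^r+2^l$ are distinct across columns.

By the strict rearrangement inequality, exactly one term in the expansion of any square minor has the highest power of $t$. So the matrix has full column rank for large $t$. ∎

**Lemma 5.** *Let $m=\lfloor(n+1)^2/4\rfloor+n+1$. There are formal power series $a_k,\phi_k$, $1\le k\le m$, such that*

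$$\sum_ka_k(x)\{\nabla\phi_k(Sx)-\nabla\phi_k(x)\}=\nabla E(x),\qquad\sum_ka_k(0)\nabla^2\phi_k(0)=A_0. \tag{13}$$

Proof. Consider the following sum of $m$ terms:

$$F=\sum_{e\in\mathcal E}a_eH[\phi_e]+\sum_lx_lH[\xi_l]+H[\eta].$$

By equation (8), it suffices to make $F-A$ null and of order at least two.

The constant and linear parts of $A$ are obtained exactly from quadratic $\eta$ and $\xi_l$. Let $A'$ be the rest of $A$. Since $F$ is linear in $(a,\xi,\eta)$, it suffices to make $F-\epsilon A'$ null and of order at least two for one $\epsilon\ne0$.

Write the unknowns $(a,\phi,\xi,\eta)$ as $\sum_{d\ge2}u_d$, where the entries of $u_d$ are homogeneous of degrees $(d,d,d+1,d+2)$. The degree $d$ part $F_d$ depends only on $u_2,\dots,u_d$. For $d\ge3$ it is the sum of terms not involving $u_d$ and of

$$L_d(u_2)u_d=\sum_ea_e^{(d)}\nabla^2\phi_e^{(2)}+\sum_ea_e^{(2)}H_0[\phi_e^{(d)}]+\sum_lx_lH_0[\xi_l^{(d+1)}]+H_0[\eta^{(d+2)}].$$

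Superscripts denote degrees. For $d=2$, the same linear operator $L_2(u_2)$ is the derivative of the polynomial map $u_2\mapsto F_2$.

Take $u_2^0=(-\beta,q,\zeta,0)$. Lemma 4 gives $F_2(u_2^0)=0$. Lemmas 3 and 4 show that $L_d(u_2^0)$ maps onto $\mathcal S_d/\mathcal Z_d$ for every $d\ge2$. By the implicit function theorem there is an analytic curve $u_2(\epsilon)$ through $u_2^0$ with

$$F_2(u_2(\epsilon))-\epsilon A'_2\in\mathcal Z_2.$$

For each $d$, some maximal minor of $L_d(u_2(\epsilon))$, as a map to $\mathcal S_d/\mathcal Z_d$, is analytic in $\epsilon$ and nonzero at $0$. Together these minors have countably many zeros. Fix a small $\epsilon\ne0$ which avoids them all.

There is a null matrix $Z_2$ of order at least two such that $F-\epsilon A'-Z_2$ has order at least three. Suppose inductively that $F-\epsilon A'-\sum_{j<d}Z_j$ has order at least $d$. By surjectivity we can choose $u_d$, and a null $Z_d$ of order at least $d$, which cancel its degree $d$ part. The formal sums $\sum u_d$ and $\sum Z_d$ give the solution. ∎

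Both conditions (13) are invariant under linear changes of coordinates, so we can return to the original ones.

### 5.2 The Convex and Concave Parts

We now turn the formal solution into a lift. The next lemma is a version for functions of Ghomi's (2001) extension theorem for strictly convex submanifolds. We include a short proof.

**Lemma 6.** *Let $\phi:\mathbb R^n\to\mathbb R^N$ be smooth and $Y\subset\mathbb R^n$ compact. Let the function $F$ and the vector $p$ be smooth near $Y$. Suppose that, for some $c>0$,*

$$F(x)-F(y)-p(y)\cdot(\phi(x)-\phi(y))\ge c|x-y|^2,\qquad x,y\in Y.$$

*Then for each compact $Y_0$ in the interior of $Y$ there is a smooth strongly convex $f$ on $\mathbb R^N$ with $f\circ\phi=F$ and $\nabla f\circ\phi=p$ on $Y_0$.*

Proof. Choose $\delta>0$ with $\delta|\phi(x)-\phi(y)|^2\le c|x-y|^2/2$ on $Y$. Set

$$f_0(u)=\max_{y\in Y}\{F(y)+p(y)\cdot(u-\phi(y))+\delta|u-\phi(y)|^2\}. \tag{14}$$

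Then $f_0-\delta|u|^2$ is convex.

At $u=\phi(x)$, with $x\in Y_0$, the expression in braces is at most $F(x)-c|x-y|^2/2$, with equality at $y=x$. The maximizer is therefore unique, interior and nondegenerate. By the implicit function theorem $f_0$ is smooth near $\phi(Y_0)$, with the required values and gradients.

Let $\chi$ be a compactly supported cutoff which equals one near $\phi(Y_0)$ and is supported where $f_0$ is smooth. The mollifications $f_\epsilon$ of $f_0$ have Hessians at least $2\delta\,\mathrm{Id}$, and $\chi(f_0-f_\epsilon)\to0$ in $C^2$. Take $f=f_\epsilon+\chi(f_0-f_\epsilon)$ for small $\epsilon$. ∎

We also use two classical facts, see Malgrange (1966). Borel's lemma states that every formal power series is the Taylor series of a smooth function. Łojasiewicz's inequality implies that an analytic map $h$ with an isolated zero at $y^*$ satisfies $|h(y)|\ge c|y-y^*|^\gamma$ nearby, for some $c,\gamma>0$.

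**Theorem 2.** *Consider a regular bounding algorithm in $n\ge2$ variables and a compact set $X\subset U\cap T(U)$. The algorithm has an energy preserving CCCP lift on $X$ with*

$$N=\Big\lfloor\frac{(n+1)^2}4\Big\rfloor+8n-2.$$

*The first $n$ new variables are the original ones, and $f,g$ are smooth and strongly convex on all of $\mathbb R^N$.*

Proof. Choose a compact neighbourhood $Y\subset U$ of $X\cup S(X)$. It contains finitely many fixed points, and we remove all the others from $U$. By Borel's lemma there are smooth $a_k,\phi_k$ on $\mathbb R^n$, $1\le k\le m$, whose Taylor series at each remaining fixed point are given by Lemma 5. Write $z=Ty$ and define

$$\Delta_0(x,y)=\sum_ka_k(z)\{\phi_k(x)-\phi_k(y)-\nabla\phi_k(y)\cdot(x-y)\}.$$

By equation (13), the error $r(y)=\nabla E(z)+\nabla_x\Delta_0(z,y)$ vanishes to infinite order at every fixed point.

We make three corrections to $\Delta_0$. They use the vectors $\ell_j=(1,j,\dots,j^{n-1})$, $1\le j\le2n-1$. Any $n$ of these are independent, so a nonzero vector is orthogonal to at most $n-1$ of them. (Such families are familiar from phase retrieval, see Balan, Casazza and Edidin 2006.) By homogeneity and compactness there is $c>0$ such that

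$$\Gamma(u):=\sum_j(\ell_j\cdot u)^2\ell_j\ell_j^T\succeq c|u|^2\mathrm{Id},\qquad\sum_j(\ell_j\cdot u)^2(\ell_j\cdot u')^2\ge c|u|^2|u'|^2. \tag{15}$$

Put $s_j=\ell_j\cdot(x-y)$ and $\tau_j=\ell_j\cdot(z-y)$.

*First we correct the gradient at $z$.* Set

$$\Delta_1=\Delta_0+\tfrac12\sum_jb_j(y)s_j^2,\qquad b_j=-\tau_j\,\ell_j\cdot\Gamma(z-y)^{-1}r(y).$$

By equation (15) and Łojasiewicz's inequality, each derivative of $\Gamma(Ty-y)^{-1}$ grows at most like an inverse power of the distance to a fixed point. Since $r$ vanishes there to infinite order, $b_j$ extends smoothly by zero. We have $\sum_jb_j\tau_j\ell_j=-r$. Hence $z$ is a critical point of $E+\Delta_1(\cdot,y)$. Also $\Delta_1(\cdot,y)$ and its gradient vanish at $y$.

At a fixed point, the Hessians in $x$ of $\Delta_1$ and $E+\Delta_1$ are $A_0$ and $\nabla_x^2Q$. Both are positive definite. So, for some $c>0$ and all $x,y$ near that point, $\tilde\Delta=\Delta_1$ satisfies

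$$\tilde\Delta(x,y)\ge c|x-y|^2,\qquad E(x)+\tilde\Delta(x,y)-E(z)-\tilde\Delta(z,y)\ge c|x-z|^2. \tag{16}$$

*Next we correct the value at $z$.* Let $\chi$ be a cutoff with values in $[0,1]$ which equals one near the fixed points. Take its support so small that (16) applies there with $x=y$ and with $x=z$. Set

$$\Delta_2=\Delta_1+b(y)\sum_js_j^2(2\tau_j^2-s_j^2),\qquad b=(1-\chi(y))\frac{\frac12(E(y)-E(z))-\Delta_1(z,y)}{\sum_j\tau_j^4}.$$

The function $b$ is smooth and vanishes near the fixed points. The added term vanishes at $x=y$, and its gradient vanishes at both $y$ and $z$. Moreover,

$$\Delta_2(z,y)=\chi\Delta_1(z,y)+(1-\chi)\frac{E(y)-E(z)}2.$$

Using (16) on the support of $\chi$, we obtain

$$0<\Delta_2(z,y)<E(y)-E(z)\qquad\text{whenever }z\ne y. \tag{17}$$

*Finally we extend the inequalities (16).* For a constant $L\ge0$, set

$$\Delta_3=\Delta_2+L\sum_js_j^2(s_j-\tau_j)^2.$$

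The added term vanishes at $y$ and $z$. By equation (15) it is at least $Lc|x-y|^2|x-z|^2$.

We claim that for large $L$, and some $c>0$, the function $\tilde\Delta=\Delta_3$ satisfies (16) for all $y\in Y$ and $x\in Y\cup T(Y)$. Both left hand sides are nondecreasing in $L$. By compactness it is enough to check the claim near each pair $(x,y)$. There are four cases.

- If $x=y=z$, the claim was proved above.
- If $x=y\ne z$, then $\Delta_2=O(|x-y|^2)$ nearby, and the added term gives the first inequality. The second follows from (17).
- If $x=z\ne y$, then the second left hand side for $\Delta_2$ is $O(|x-z|^2)$ nearby, and the added term gives the second inequality. The first follows from (17).
- If $x$ differs from both $y$ and $z$, the added term is bounded below by a positive multiple of $L$ nearby. This gives both inequalities.

Now let $\phi(x)$ list the coordinates of $x$, the functions $\phi_1,\dots,\phi_m$, and the second, third and fourth powers of each $\ell_j\cdot x$. This is an embedding in $n+m+3(2n-1)=N$ variables.

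The function $\Delta_3(x,y)$ is affine in $\phi(x)$, with coefficients smooth in $y$, and it vanishes at $x=y$. So there is a smooth $\psi$ with

$$\Delta_3(x,y)=-\psi(y)\cdot(\phi(x)-\phi(y)).$$

The first inequality (16) is the hypothesis of Lemma 6 for $(F,p)=(0,\psi)$ on $Y$. We obtain $g$ with $g\circ\phi=0$ and $\nabla g\circ\phi=\psi$ on $X$.

The second is the hypothesis for $(F,p)=(E,\psi\circ S)$ on $T(Y)$, whose interior contains $X\cup T(X)$. We obtain $f$ with $f\circ\phi=E$ and $\nabla f\circ\phi=\psi\circ S$ on $X\cup T(X)$.

For $y\in X$ it follows that $(f-g)(\phi(y))=E(y)$ and

$$\nabla f(\phi(Ty))=\psi(y)=\nabla g(\phi(y)).\qquad∎$$

Theorems 1 and 2 together prove equation (1).

The proof also shows that some smoothness assumption is necessary for a quadratic lower bound. Replace Lemma 5 by a single term, with $a_1=1$ and with $\phi_1$ having Hessian $A_0$ at each fixed point. Equation (8) then gives $r=o(|z-y|)$ there, so the $b_j$ are continuous and vanish at the fixed points. The proof of (16) is unchanged. The functions (14) are still strongly convex, and they are differentiable wherever the maximizer is unique. Hence $7n-2$ variables suffice if $f$ and $g$ need only be differentiable at the points which occur in equation (2).

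## 6 Conclusion

Every regular variational bounding algorithm is a smooth CCCP in new variables, on compact sets where the update and its inverse are defined. The worst case number of variables is $n^2/4+O(n)$, and EM algorithms already attain it. The upper bound does not depend on the number of hidden states or on the form of the bound. If the update has even one singular point, a lift need not exist in any dimension.

These results concern exact representation. The construction uses the update itself, so it does not give a faster way to compute it. The quadratic lower bounds use degenerate or resonant fixed points, and we make no claim that typical algorithms need so many variables. We have not determined the linear term in equation (1), or whether the constant $1/4$ survives when the fixed points are not isolated.

## References

- Amari, S. and Armstrong, J. 2014. "Curvature of Hessian manifolds". *Differential Geometry and its Applications*, 33, pp 1-12. arXiv:1312.1103. (This paper also reports Bryant's independent result.)

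- Balan, R., Casazza, P. and Edidin, D. 2006. "On signal reconstruction without phase". *Applied and Computational Harmonic Analysis*, 20, pp 345-356.

- Brooks, M. and Maas, J. 2022. "Characterisation of gradient flows for a given functional". arXiv:2209.11149.

- Ghomi, M. 2001. "Strictly convex submanifolds and hypersurfaces of positive curvature". *Journal of Differential Geometry*, 57, pp 239-271.

- Kunstner, F., Kumar, R. and Schmidt, M. 2021. "Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent". *Proceedings of AISTATS*. arXiv:2011.01170.

- Lange, K., Hunter, D.R. and Yang, I. 2000. "Optimization transfer using surrogate objective functions" (with discussion). *Journal of Computational and Graphical Statistics*, 9, pp 1-59.

- Lê, H.V. 2005. "Statistical manifolds are statistical models". *Journal of Geometry*, 84, pp 83-93.

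- Léger, F. and Aubin-Frankowski, P.-C. 2023. "Gradient descent with a general cost". arXiv:2305.04917.

- Li, Z., Wang, T., Lee, J.D. and Arora, S. 2022. "Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent". arXiv:2207.04036.

- Malgrange, B. 1966. **Ideals of Differentiable Functions**. Oxford University Press.

- Marugame, T. 2021. "The Bonnet theorem for statistical manifolds". arXiv:2103.10102.

- Nash, J. 1956. "The imbedding problem for Riemannian manifolds". *Annals of Mathematics*, 63, pp 20-63.

- Pham Dinh, T. and Le Thi, H.A. 1997. "Convex analysis approach to d.c. programming: theory, algorithms and applications". *Acta Mathematica Vietnamica*, 22, pp 289-355.

- Yuille, A.L. and Rangarajan, A. 2003. "The Concave-Convex Procedure". *Neural Computation*, 15, pp 915-936.
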